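# A Sharp Rank Threshold, Uniform in the Cost, for Low-Rank Semidefinite Programming with Generic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a semidefinite program with an $n\times n$ variable and $m$ equations, restricted to matrices of rank at most $r$. Burer and Monteiro showed that, if $r(r+3)/2>m$, a non-optimal local minimum must lie in a positive-dimensional face on which the objective is constant. Later work excludes such minima for almost every cost matrix. We determine when they can be excluded for all costs and right-hand sides at once, among programs with a finite optimal value. For $m<n(n+1)/2$, this is possible for almost every choice of constraint matrices if and only if $r\ge\min\{m,n\}$ or $r(r+5)/2>m+n$. The proof uses a refined classification of local minima that needs no constraint qualification. For almost all constraints above the threshold, the unperturbed augmented Lagrangian method converges when its subproblems are solved to second-order stationarity, provided that the primal and dual optima are attained with no gap. For Gaussian-perturbed constraints and a slightly larger rank, we treat approximate stationary points with polynomial tolerances.

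**Key words.** Semidefinite programming – Low-rank matrices – Local minima – Isotropic subspaces – Augmented Lagrangian – Smoothed analysis

## 1. Introduction

This paper concerns the primal-dual pair

$$\text{SDP}\qquad \min\{C\bullet X:\ \mathcal A(X)=b,\ X\succeq0\},$$

$$\text{DSDP}\qquad \max\{b^Ty:\ C-\mathcal A^*(y)\succeq0\}.$$

Here $C,A_1,\dots,A_m$ belong to the space $\mathcal S^n$ of real symmetric $n\times n$ matrices, $M\bullet N=\operatorname{trace}(M^TN)$, $\mathcal A(X)=(A_i\bullet X)_{i=1}^m$, and $\mathcal A^*(y)=\sum_iy_iA_i$. We write $\mathcal S^n_+$ for the positive semidefinite cone and put $\tau(k)=k(k+1)/2$.

For a positive integer $r$, let $\mathcal P_r=\{X\in\mathcal S^n_+:\operatorname{rank}X\le r\}$, and consider

$$\text{LRSDP}_r\qquad \min\{C\bullet X:\ \mathcal A(X)=b,\ X\in\mathcal P_r\}.$$

By results of Barvinok [1] and Pataki [12], a rank of about $\sqrt{2m}$ preserves the optimal value. The method of Burer and Monteiro [6] substitutes $X=RR^T$, with $R\in\mathbb R^{n\times r}$, and searches locally in $R$. The substitution neither creates nor destroys local minima [7, Proposition 2.3], and these are described by the following result.

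**Theorem 1.1** ([7, Theorem 3.4])**.** *Let $r(r+3)/2>m$. The objective is constant on the smallest face of the feasible set of SDP that contains a given local minimum of $\mathrm{LRSDP}_r$. If that face is a single point, then the local minimum is optimal for SDP.*

Faces of positive dimension can indeed contain non-optimal local minima. O'Carroll, Srinivas and Vijayaraghavan [11] construct such minima for the maximum cut relaxation at ranks up to $n/2$; see Bhojanapalli et al. [2] for an earlier example in penalty form. The work on this exception falls into three groups.

The first group discards a null set of instances. Under a smoothness assumption, Boumal, Voroninski and Bandeira [4] prove that second-order stationary points are optimal for almost every $C$ if $\tau(r)>m$. For smooth compact problems, Waldspurger and Waters [17] weaken this to $r(r+3)/2>m$ and show that the latter bound is sharp. Cifuentes [8] instead fixes $b$ and a cost of rank greater than $n-r$, and proves a similar result for almost every $\mathcal A$ when $\tau(r)>m$. His exceptional set depends on the cost.

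The second group makes these results quantitative by perturbing the data at random [2, 9, 13]. In particular, Cifuentes and Moitra [9] obtain polynomial bounds when $\tau(r)>(1+\eta)m$ for a fixed $\eta>0$. In these analyses the cost is fixed before the noise is drawn.

The third group makes no genericity assumption. For smooth problems, [4, Theorem 1.6] bounds the dimension of an exceptional face from below. This gives guarantees for every cost, but for maximum cut it requires $r>n/2$. Zhou and Low [20] show that descent is possible from some boundary point of an exceptional face. Recent results for maximum cut reach small ranks by restricting the cost [18, 19].

We ask when the exception in Theorem 1.1 disappears altogether. Call $\mathcal A$ **$r$-benign** if, for *every* $b$ and $C$ such that SDP has a finite optimal value, every local minimum of $\mathrm{LRSDP}_r$ is optimal for SDP.

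Section 2 collects preliminaries. In Section 3 we show, for arbitrary data and every $r$, that the face of a non-optimal local minimum has dimension at least $r(r+3)/2-m$. This contains Theorem 1.1 and, for local minima, removes the smoothness assumption from the bound of [4]. We also characterize the regular points that are non-optimal local minima for some cost.

Section 4 contains the main result, Theorem 4.4. *For $m<\tau(n)$, almost every $\mathcal A$ is $r$-benign if and only if*

$$r\ge\min\{m,n\}\qquad\text{or}\qquad \frac{r(r+5)}2>m+n. \tag{1}$$

Thus, outside a single null set of constraint operators, rank $\lfloor\sqrt{2(m+n)}\rfloor$ leaves no exceptional cost or right-hand side. If (1) fails, a nonempty open set of operators is not $r$-benign. To our knowledge, neither half of this statement was known. The result differs from those of the first group in the order of the quantifiers, and the theorem shows that the dependence on $n$ is forced by this order.

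Section 5 turns to the augmented Lagrangian method. The convergence theorem [7, Theorem 5.3] adds a determinant term to each subproblem, requires local minima, and assumes that the iterates are bounded and asymptotically feasible. Suppose that (1) holds and that both optima are attained with no gap. Then, for almost every $\mathcal A$, we dispense with the extra term and with both assumptions on the iterates, and second-order stationary points suffice. When $\tau(r)\ge(1+\eta)(m+n)$, we also show that one Gaussian perturbation of $\mathcal A$ yields, with high probability, polynomial tolerances for all $b$ and $C$ simultaneously. Section 6 discusses the scope of the results.

## 2. Some Facts Concerning Faces and Subspaces

We use $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear map, and $\|\cdot\|_F$ for the Frobenius norm. The standard basis vectors are denoted $e_i$. We apply $\mathcal A$ to nonsymmetric matrices as well, so that $\mathcal A(M)=\mathcal A(M^T)$. "Almost every" refers to Lebesgue measure on $(\mathcal S^n)^m$.

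Let $\mathcal V\subseteq\mathbb R^n$ be a subspace of dimension $s$, and let the columns of $V$ be a basis of it. Put $\mathcal S(\mathcal V)=\{V\Delta V^T:\Delta\in\mathcal S^s\}$. The **defect** of $\mathcal V$ is

$$d(\mathcal V)=m-\dim\mathcal A(\mathcal S(\mathcal V))=\dim\{y:\ V^T\mathcal A^*(y)V=0\}.$$

If $\mathcal V'\supseteq\mathcal V$ has dimension $s'$, the first expression gives

$$d(\mathcal V')\ge d(\mathcal V)-\tau(s')+\tau(s). \tag{2}$$

We use the following terms.

- The operator $\mathcal A$ is **$r$-anisotropic** if every $r$-dimensional subspace has defect less than $r$.
- The subspace $\mathcal V$ is **regular** if $A_1V,\dots,A_mV$ are linearly independent, or equivalently, if $H\mapsto\mathcal A(VH^T)$ is onto $\mathbb R^m$.
- A nonzero subspace $\mathcal V$ is **blocked** by $w\in\mathbb R^n$ if $\mathcal A(vw^T)\notin\mathcal A(\mathcal S(\mathcal V))$ for every nonzero $v\in\mathcal V$.

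The last condition is unchanged when an element of $\mathcal V$ is added to $w$, so $w$ can be taken to be a unit vector orthogonal to $\mathcal V$. It says that $v\mapsto\mathcal A(vw^T)$ embeds $\mathcal V$ in $\mathbb R^m/\mathcal A(\mathcal S(\mathcal V))$. Hence an $r$-anisotropic operator has no blocked subspace of dimension $r$.

For $\bar X\succeq0$ with range $\mathcal V$, let $F(\bar X)$ be the smallest face of $\{X\succeq0:\mathcal A(X)=\mathcal A(\bar X)\}$ containing $\bar X$. It equals $(\bar X+\mathcal N)\cap\mathcal S^n_+$, where $\mathcal N=\mathcal S(\mathcal V)\cap\ker\mathcal A$; see [4, Proposition 2.7]. Consequently,

$$\dim F(\bar X)=\dim\mathcal N=\tau(s)-m+d(\mathcal V). \tag{3}$$

The next lemma is [7, Lemma 3.2], which builds on Pataki's rank reduction. We recall the argument to show that it needs no assumption on the data.

**Lemma 2.1.** *Let $\mathcal M:\mathcal S^n\to\mathbb R^p$ be linear, and let $\bar X$ be an extreme point of $\{X\succeq0:\mathcal M(X)=\mathcal M(\bar X)\}$. If $X^k\succeq0$ and $X^k\to\bar X$, then there are $Y^k\succeq0$ with $Y^k\to\bar X$, $\mathcal M(Y^k)=\mathcal M(X^k)$ and $\tau(\operatorname{rank}Y^k)\le p$.*

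*Proof.* If $\tau(\operatorname{rank}X^k)>p$, choose a nonzero $Z^k\in\mathcal S(\operatorname{Range}X^k)\cap\ker\mathcal M$. After multiplying it by a suitable real number, we have $X^k\pm Z^k\succeq0$ and $\operatorname{rank}(X^k-Z^k)<\operatorname{rank}X^k$. For all other $k$, put $Z^k=0$.

The sequence $\{Z^k\}$ is bounded. Any accumulation point $Z$ satisfies $\bar X\pm Z\succeq0$ and $\mathcal M(Z)=0$, and hence vanishes. Thus $X^k-Z^k\to\bar X$. Performing this replacement $n$ times gives $\{Y^k\}$. □

We also use standard facts about semialgebraic dimension [3]. If a semialgebraic map has fibers of dimension at most $k$, then the dimension of its domain exceeds that of its image by at most $k$. If all nonempty fibers have dimension at least $k\ge0$, then the excess is at least $k$. A semialgebraic set of positive codimension has measure zero.

## 3. A Refined Classification of Local Minima

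We work with objectives of the form

$$\varphi(X)=C\bullet X+g(\mathcal A(X)),\qquad g:\mathbb R^m\to\mathbb R\cup\{+\infty\}\ \text{ convex}.$$

The indicator function of $\{b\}$ gives SDP. Other choices of $g$ give inequality constraints, nonsmooth losses and augmented Lagrangians. The idea of the following proof is to add equations that cut the face down to a point without cutting off a better solution.

**Theorem 3.1.** *Let $\bar X$ be a local minimum of $\varphi$ on $\mathcal P_r$ with $\varphi(\bar X)<\infty$. Then $C\bullet X$ is constant on $F(\bar X)$. If $\bar X$ does not minimize $\varphi$ on $\mathcal S^n_+$, then $r<n$ and the following statements hold:*

*(i) $\dim F(\bar X)\ge r(r+3)/2-m$;*

*(ii) every $r$-dimensional subspace containing $\operatorname{Range}\bar X$ has defect at least $r$.*

*Proof.* Let $\mathcal V$, $s$ and $\mathcal N$ be as in (3), and put $f=\dim\mathcal N$. For $Z\in\mathcal N$ and small $t$, both $\bar X\pm tZ$ belong to $\mathcal P_r$. Local minimality gives $C\bullet Z=0$, which proves the first claim.

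Suppose that $X'\succeq0$ and $\varphi(X')<\varphi(\bar X)$. Put $D=X'-\bar X$ and $X^k=\bar X+D/k$. By convexity, $X^k\succeq0$ and $\varphi(X^k)<\varphi(\bar X)$. Since $\varphi$ is constant on $\bar X+\mathcal N$, we have $D\notin\mathcal N$.

Choose a linear map $\mathcal B:\mathcal S^n\to\mathbb R^f$ that is injective on $\mathcal N$ and vanishes at $D$, and define

$$\mathcal M(X)=(\mathcal A(X),\,C\bullet X,\,\mathcal B(X))\in\mathbb R^{m+1+f}.$$

If $\bar X\pm Z\succeq0$ and $\mathcal M(Z)=0$, then $Z\in\mathcal N\cap\ker\mathcal B=\{0\}$. So Lemma 2.1 applies and yields $Y^k\to\bar X$ with $\varphi(Y^k)=\varphi(X^k)<\varphi(\bar X)$.

Local minimality forces $\operatorname{rank}Y^k\ge r+1$ for large $k$. Hence $r<n$ and $\tau(r+1)\le m+1+f$, which is (i). By (3), we then have $d(\mathcal V)\ge r+\tau(r)-\tau(s)$, and (ii) follows from (2). □

Statement (ii) involves neither $C$ nor $g$, and this is the source of the uniformity in our results.

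**Corollary 3.2.** *If $\mathcal A$ is $r$-anisotropic, then, for all $C$ and convex $g$, every local minimum of $\varphi$ on $\mathcal P_r$ with finite value minimizes $\varphi$ on $\mathcal S^n_+$. In particular, $\mathcal A$ is $r$-benign. Moreover, if $r\ge\min\{m,n\}$, then every $\mathcal A$ is $r$-benign.*

*Proof.* Since defects are at most $m$, only the last assertion with $r=m$ needs an argument. Suppose that $\bar X$ is a non-optimal local minimum. By Theorem 3.1(ii), $\mathcal A$ vanishes on $\mathcal S(\operatorname{Range}\bar X)$. Thus $b=0$ and $0\in F(\bar X)$, which gives $C\bullet\bar X=0$. The feasible set is a cone, so its finite optimal value is $0$. This is a contradiction. □

We now turn to converse statements. The first lemma refines the second-order argument of [4, Proposition 3.1 and Theorem 3.4].

**Lemma 3.3.** *Let $S\in\mathcal S^n$ and $R\in\mathbb R^{n\times r}$ satisfy $SR=0$, and suppose that $S\bullet HH^T\ge0$ whenever $\mathcal A(RH^T)=0$. If $w^TSw<0$, then $R$ has rank $r$ and its range is blocked by $w$.*

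*Proof.* Otherwise there are $0\ne a\in\mathbb R^r$ and $\Delta\in\mathcal S^r$ with $\mathcal A(Raw^T)=\mathcal A(R\Delta R^T)$. (If $\operatorname{rank}R<r$, take $Ra=0$ and $\Delta=0$.) Then $H=wa^T-R\Delta$ satisfies $\mathcal A(RH^T)=0$ and $S\bullet HH^T=\|a\|^2w^TSw<0$. □

The second lemma builds a cost from a blocked subspace. Blocking is related to the "minimally secant" condition of [17], but it allows faces of positive dimension.

**Lemma 3.4.** *Let $\bar X\succeq0$ have rank $r$, and let its range $\mathcal V$ be blocked by a unit vector $w\perp\mathcal V$. Let $\Pi$ be the orthogonal projector onto $(\mathcal V+\mathbb Rw)^\perp$, and set $b=\mathcal A(\bar X)$ and $C=M\Pi-ww^T$. For all sufficiently large $M$:*

*(i) $\bar X$ is a local minimum of $C\bullet X+M\|\mathcal A(X)-b\|^2$ on $\mathcal P_r$, and hence of $\mathrm{LRSDP}_r$;*

*(ii) if $\mathcal V$ is regular, then SDP has a feasible $X\succ0$ with $C\bullet X<C\bullet\bar X$.*

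*Proof.* Let the columns of $V$ be an orthonormal basis of $\mathcal V$. For $X=RR^T\in\mathcal P_r$, write

$$R=VP+wa^T+K,\qquad P=V^TR,\quad a=R^Tw,\quad K=\Pi R.$$

As $X\to\bar X$, both $\|a\|^2=w^TXw$ and $\|K\|_F^2=\Pi\bullet X$ tend to zero, while $PP^T\to V^T\bar XV\succ0$. Moreover,

$$\mathcal A(X)=\mathcal A(VPP^TV^T)+2\mathcal A(VPaw^T)+O(\|a\|^2+\|K\|_F).$$

Project onto $\mathcal A(\mathcal S(\mathcal V))^\perp$. This annihilates $b$ and the first term. Since $\mathcal V$ is blocked by $w$ and $P^{-1}$ stays bounded, there are $c_1,c_2>0$ such that, near $\bar X$,

$$\|\mathcal A(X)-b\|\ge c_1\|a\|-c_2(\|a\|^2+\|K\|_F).$$

On a smaller neighborhood, and for all large $M$, it follows that

$$\|a\|^2\le M\big(\|K\|_F^2+\|\mathcal A(X)-b\|^2\big).$$

Since $C\bullet X=M\|K\|_F^2-\|a\|^2$ and $C\bullet\bar X=0$, this proves (i).

For (ii), let $W=ww^T+\delta\Pi$, with $\delta>0$ so small that $C\bullet W<0$. By regularity, there is an $H$ such that $Z=VH^T+HV^T+W$ lies in $\ker\mathcal A$. The compression of $Z$ to $\mathcal V^\perp$ is positive definite, so taking a Schur complement shows that $\bar X+tZ\succ0$ for small $t>0$. Finally, $CV=0$ gives $C\bullet Z=C\bullet W<0$. □

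Together, the two lemmas give an exact classification at regular points.

**Theorem 3.5.** *Let $\bar X$ be feasible for $\mathrm{LRSDP}_r$ and have a regular range. There is a cost for which $\bar X$ is a local minimum of $\mathrm{LRSDP}_r$ but is not optimal for SDP if and only if $\operatorname{rank}\bar X=r$ and $\operatorname{Range}\bar X$ is blocked.*

*Proof.* Sufficiency is Lemma 3.4. For necessity, write $\bar X=RR^T$ with $R\in\mathbb R^{n\times r}$. Then $R$ is a local minimum of the factored problem, and the constraint gradients $2A_iR$ are independent. The second-order necessary conditions give a matrix $S=C-\mathcal A^*(y)$ that satisfies the hypotheses of Lemma 3.3. It is not positive semidefinite, since otherwise it would certify the optimality of $\bar X$. □

## 4. The Rank Threshold for Generic Constraints

An operator fails to be $r$-anisotropic when $r$ independent combinations of the quadratic forms $A_i$ vanish on a common $r$-dimensional subspace. We study this condition through incidence sets, in the manner used for linear spaces on complete intersections [10] and for isotropic subspaces of multilinear forms [15]. Here the combinations vary along with the subspace.

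**Proposition 4.1.** *Let $r\le\min\{m,n\}$ and $r(r+5)/2>m+n$. The operators that are not $r$-anisotropic form a closed semialgebraic set of codimension at least $r\,[\,r(r+5)/2-m-n\,]>0$.*

*Proof.* Consider the triples $(\mathcal A,\mathcal U,\mathcal V)$ in which $\mathcal U\subseteq\mathbb R^m$ and $\mathcal V\subseteq\mathbb R^n$ have dimension $r$, and $V^T\mathcal A^*(y)V=0$ for all $y\in\mathcal U$. The pairs $(\mathcal U,\mathcal V)$ form a compact set of dimension $r(m-r)+r(n-r)$. Each pair imposes $r\tau(r)$ independent linear equations on $\mathcal A$. The projection of the set of triples to $(\mathcal S^n)^m$ is therefore closed, and its codimension is at least $r[\tau(r)+2r-m-n]$. □

For the converse, a count of parameters is not enough, because the linearized equations could be dependent at every solution. The next lemma is used to rule this out.

**Lemma 4.2.** *Let $1\le q\le\tau(r)$. There are linearly independent $E_1,\dots,E_q\in\mathcal S^r$ and matrices $T_1,\dots,T_q\in\mathbb R^{r\times r}$ such that the system*

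$$\sum_{i=1}^qE_iT_jc_i=0,\qquad j=1,\dots,q, \tag{4}$$

*in the unknowns $c_1,\dots,c_q\in\mathbb R^r$ has only the zero solution.*

*Proof.* The tuples $(E,T)$ with independent $E_i$ form a nonempty open set $\Omega$ of dimension $\omega=q\tau(r)+qr^2$. Let $\mathcal J$ be the set of $(E,T,c)$ such that $(E,T)\in\Omega$ and $c=[c_1,\dots,c_q]$ is a nonzero solution of (4). Solutions can be scaled, so the nonempty fibers of $\mathcal J\to\Omega$ have dimension at least one. It therefore suffices to prove that $\dim\mathcal J\le\omega$.

The matrices $c$ of rank $t$, where $1\le t\le\min\{r,q\}$, form a set of dimension $t(r+q-t)$. Fix one, and write $c=\sum_{l=1}^tg_lh_l^T$ with independent $g_l\in\mathbb R^r$ and independent $h_l\in\mathbb R^q$. With $F_l=\sum_i(h_l)_iE_i$, system (4) becomes

$$\sum_{l=1}^tF_lT_jg_l=0,\qquad j=1,\dots,q. \tag{5}$$

After an invertible linear change of the tuple $E$, its first $t$ members are $F_1,\dots,F_t$.

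Let $\mathcal K$ be the sum of the ranges of the $F_l$, and let $k=\dim\mathcal K$. The $F_l$ are independent elements of $\mathcal S(\mathcal K)$, so $1\le k\le r$ and $t\le\tau(k)$. The tuples $E$ with a given value of $k$ form a set of dimension at most

$$k(r-k)+t\tau(k)+(q-t)\tau(r).$$

Since the $g_l$ are independent, the map $T\mapsto\sum_lF_lTg_l$ has range $\mathcal K$. Hence (5) imposes exactly $qk$ independent equations on $(T_1,\dots,T_q)$.

Put $u=r-k$ and $\delta=\tau(r)-\tau(k)$, and note that $\delta\ge u(k+1)$. Adding the above dimensions, we find that the part of $\mathcal J$ with given $(t,k)$ has dimension at most $\omega-\psi$, where

$$\psi=qk+t\delta-ku-t(r+q-t)=(q-t)(k-t)+t\delta-u(t+k).$$

If $t\le k$, then $\psi\ge u[t(k+1)-t-k]=uk(t-1)\ge0$.

If $t>k$, we use $q-t\le\delta+(\tau(k)-t)$, $t\le\tau(k)$ and $t-k\le u$ to get

$$(q-t)(t-k)\le\delta(t-k)+u(\tau(k)-t).$$

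Therefore

$$\psi\ge k\delta-u(\tau(k)+k)\ge u(\tau(k)-k)\ge0.$$

In both cases the dimension is at most $\omega$. □

Call $\mathcal A$ **$r$-bad** if, for some $b$ and $C$, the feasible set of SDP is compact and contains a positive definite matrix, and $\mathrm{LRSDP}_r$ has a local minimum that is not optimal for SDP. An $r$-bad operator is not $r$-benign. By Lemma 3.4, $\mathcal A$ is $r$-bad whenever some $A_i$ is positive definite and some $r$-dimensional subspace is both regular and blocked.

**Proposition 4.3.** *Let $m<\tau(n)$ and $r<\min\{m,n\}$. Then an $r$-bad operator exists. If also $r(r+5)/2\le m+n$, then the set of $r$-bad operators has nonempty interior.*

*Proof.* Put $q=\tau(r)+r-m$. Then $q<\tau(r)$, and the additional hypothesis says that $q\le n-r$. Write

$$V_Z=\begin{pmatrix}I_r\\ Z\end{pmatrix},\qquad A_i=\begin{pmatrix}P_i&B_i\\ B_i^T&Q_i\end{pmatrix},$$

where $Z\in\mathbb R^{(n-r)\times r}$ and $P_i\in\mathcal S^r$. Define

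$$\Psi_{\mathcal A,Z}:\mathcal S^r\times\mathbb R^r\to\mathbb R^m,\qquad (\Delta,v)\mapsto\mathcal A(V_Z\Delta V_Z^T+V_Zve_{r+1}^T).$$

*Case 1: $q\ge1$.* We first observe that if $\Psi_{\mathcal A,Z}$ is onto and $\mathcal V=\operatorname{Range}V_Z$ has defect at least $r$, then $\mathcal V$ is regular and blocked. Regularity holds because every value of $\Psi_{\mathcal A,Z}$ has the form $\mathcal A(V_ZH^T)$. Also, $v\mapsto\mathcal A(V_Zve_{r+1}^T)$ maps $\mathbb R^r$ onto $\mathbb R^m/\mathcal A(\mathcal S(\mathcal V))$. This quotient has dimension at least $r$, so the map is injective.

Let $\mathcal Z$ be the linear space of operators with $P_1=\dots=P_r=0$. Consider the following conditions on $\mathcal A\in\mathcal Z$:

(a) $A_m\succ0$;

(b) $\Psi_{\mathcal A,0}$ is onto.

Since $m>r$, condition (a) defines a nonempty open subset of $\mathcal Z$. Condition (b) holds if $B_le_1=e_l$ for $l\le r$ and $P_{r+1},\dots,P_m$ are independent, which is possible because $m-r<\tau(r)$. So some maximal minor of $\Psi_{\mathcal A,0}$ is a nonzero polynomial on $\mathcal Z$, and (b) holds almost everywhere in $\mathcal Z$. By the observation, any operator in $\mathcal Z$ satisfying (a) and (b) is $r$-bad.

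Now assume that $q\le n-r$. For $Y=(Y_{il})_{r<i\le m,\ l\le r}$, define

$$\Phi(\mathcal A,Y,Z)=\Big(V_Z^T\Big(A_l+\sum_{i>r}Y_{il}A_i\Big)V_Z\Big)_{l=1}^r\in(\mathcal S^r)^r.$$

For $\mathcal A\in\mathcal Z$ we have $\Phi(\mathcal A,0,0)=0$. We impose a third condition:

(c) the derivative of $\Phi(\mathcal A,\cdot,\cdot)$ at $(0,0)$ is onto.

This derivative sends $(Y,Z)$ to $\big(\sum_{i>r}Y_{il}P_i+B_lZ+Z^TB_l^T\big)_{l=1}^r$. A tuple $(\Delta_1,\dots,\Delta_r)$ is orthogonal to its range exactly when

$$\Delta_l\bullet P_i=0\quad(l\le r<i),\qquad\sum_{l=1}^r\Delta_lB_l=0. \tag{6}$$

Take $E_i$ and $T_j$ from Lemma 4.2. Let $P_{r+1},\dots,P_m$ be a basis of $\{E_1,\dots,E_q\}^\perp$, which has dimension $\tau(r)-q=m-r$. For $j\le q$, let the $j$th column of $B_l$ be $T_je_l$. There are enough columns because $q\le n-r$.

The first part of (6) now gives $\Delta_l=\sum_i(c_i)_lE_i$ for some $c_i\in\mathbb R^r$. The first $q$ columns of the second part are then precisely (4). Hence every $\Delta_l$ vanishes. Thus (c) holds at one point of $\mathcal Z$, and therefore almost everywhere in $\mathcal Z$.

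Choose $\mathcal A^0\in\mathcal Z$ satisfying (a), (b) and (c). By the implicit function theorem, for every $\mathcal A\in(\mathcal S^n)^m$ near $\mathcal A^0$ there is a solution of $\Phi(\mathcal A,Y,Z)=0$, with $(Y,Z)\to0$ as $\mathcal A\to\mathcal A^0$. The vectors $e_l+\sum_{i>r}Y_{il}e_i$ are independent, so $\operatorname{Range}V_Z$ has defect at least $r$. Near $\mathcal A^0$, we still have that $A_m\succ0$ and that $\Psi_{\mathcal A,Z}$ is onto. The observation shows that all these operators are $r$-bad.

*Case 2: $q\le0$.* List the following $\tau(n)-1$ independent matrices in the order given:

- the identity $I_n$;
- a basis of the matrices $\operatorname{Diag}(P,0)$ with $P\in\mathcal S^r$ of trace zero;
- the matrices $e_ie_j^T+e_je_i^T$ with $i\le r<j$, beginning with those for which $j=r+1$;
- a basis of the matrices $\operatorname{Diag}(0,Q)$ with $Q\in\mathcal S^{n-r}$ of trace zero.

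Let $\mathcal A^0$ consist of the first $m$ of them. Let $\mathcal T=\{V_0H^T+HV_0^T\}$ be the space of symmetric matrices with zero lower right block.

The operator $\mathcal A^0$ is onto, its first matrix is positive definite, and its restriction to $\mathcal T$ has rank $\min\{m,\dim\mathcal T\}$. Since $m\ge\tau(r)+r$, the map $\Psi_{\mathcal A^0,0}$ is injective. These properties persist for $\mathcal A$ near $\mathcal A^0$. Furthermore, $\ker\mathcal A^0$ contains $\operatorname{Diag}(-\frac{n-r}{r}I_r,\,I_{n-r})$. For $\mathcal A$ near $\mathcal A^0$, the projection $D$ of this matrix onto $\ker\mathcal A$ still has a positive definite lower right block.

If $m\le\dim\mathcal T$, then $\operatorname{Range}V_0$ is regular and blocked, so $\mathcal A$ is $r$-bad.

Otherwise $\mathcal A$ is injective on $\mathcal T$. Put $\bar X=V_0V_0^T$ and $b=\mathcal A(\bar X)$. For $X\in\mathcal P_r$ near $\bar X$, the rank condition gives $X_{22}=X_{21}X_{11}^{-1}X_{12}=O(\|X-\bar X\|_F^2)$. Hence, for some $c>0$,

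$$\|\mathcal A(X)-b\|\ge c\|X-\bar X\|_F-O(\|X-\bar X\|_F^2).$$

So $\bar X$ is an isolated feasible point of $\mathrm{LRSDP}_r$, and it is a local minimum for every cost. For small $t>0$, the matrix $\bar X+tD$ is feasible for SDP and positive definite. Taking $C=-D$ shows that $\mathcal A$ is $r$-bad. □

We can now state the main result.

**Theorem 4.4.** *Let $m,n,r$ be positive integers with $m<\tau(n)$.*

*(i) Almost every $\mathcal A$ is $r$-benign if and only if $r\ge\min\{m,n\}$ or $r(r+5)/2>m+n$. If neither inequality holds, then the $r$-bad operators contain a nonempty open set.*

*(ii) Every $\mathcal A$ is $r$-benign if and only if $r\ge\min\{m,n\}$.*

*Proof.* Sufficiency follows from Corollary 3.2 and Proposition 4.1. Necessity, and the assertion about an open set, follow from Proposition 4.3. □

The threshold (1) differs most from $\sqrt{2m}$ when $n$ is much larger than $m$. One might suspect that in this range the extra rank is needed only on a small open set of operators. The next result shows that, up to a constant factor, it is needed almost everywhere. The proof uses a classical device for diagonalizing several forms on a subspace (cf. Brauer [5]).

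**Proposition 4.5.** *Let $2r<m\le n$ and $2r^2\le n$. For almost every $\mathcal A$, there are $b$ and $C$ such that SDP and DSDP are strictly feasible and $\mathrm{LRSDP}_r$ has a local minimum that is not optimal for SDP.*

*Proof.* Put $p=2r+1$, $w=e_{r+1}$ and $v_1=e_1$. For $j=2,\dots,r$, let $v_j$ be the projection of $e_j$ onto $\{A_lv_i:l\le p,\ i<j\}^\perp$. With $V=[v_1,\dots,v_r]$, the matrices $V^TA_lV$ are diagonal for $l\le p$. We claim that, for almost every $\mathcal A$, the $p$ vectors

$$\big((v_i^TA_lv_i)_{i\le r},\ (v_i^TA_lw)_{i\le r},\ w^TA_lw\big)\in\mathbb R^p,\qquad l\le p, \tag{7}$$

are independent.

Wherever the vectors $A_lv_i$ ($l\le p$, $i<r$) are independent, the construction is rational in $\mathcal A$. So it suffices to give one operator with both independence properties. Since $n\ge2r^2=r+1+p(r-1)$, we can choose distinct standard basis vectors $f_{li}$ ($l\le p$, $i<r$) with indices greater than $r+1$. Let $G_1,\dots,G_p$ be the matrices $e_ie_i^T$ ($i\le r+1$) and $e_iw^T+we_i^T$ ($i\le r$), and set

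$$A_l=G_l+\sum_{i<r}(e_if_{li}^T+f_{li}e_i^T).$$

Then $v_j=e_j$ for all $j$, and both properties hold. This proves the claim.

Since $m\le n$, the vectors $A_1e_1,\dots,A_me_1$ are also independent almost everywhere, so $\mathcal V=\operatorname{Range}V$ is regular. By the independence of (7), some $y$ satisfies $[V,w]^T\mathcal A^*(y)[V,w]=-I_{r+1}$. In particular, $\dim\mathcal V=r$. If $\mathcal A(Vaw^T)=\mathcal A(V\Delta V^T)$, then the first $p$ equations and the independence of (7) give $a=0$. Hence $\mathcal V$ is blocked.

Apply Lemma 3.4 to $VV^T$ and the normalized projection $\bar w$ of $w$ onto $\mathcal V^\perp$. This gives every assertion except strict dual feasibility. For large $t$, the form $-\bar w\bar w^T-t\mathcal A^*(y)$ is positive definite on $\ker\Pi=\mathcal V+\mathbb Rw$. Increasing $M$ then makes $C-\mathcal A^*(ty)$ positive definite. □

Consequently, for $m\le n$ and almost every $\mathcal A$, the least rank from which on $\mathcal A$ is benign lies between $\min\{m/2,\sqrt{n/2}\}$ and $\min\{m,2\sqrt n\}$.

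## 5. The Unperturbed Augmented Lagrangian Algorithm

For $y\in\mathbb R^m$ and $\sigma>0$, put

$$\ell(X)=C\bullet X-y^T(\mathcal A(X)-b)+\frac\sigma2\|\mathcal A(X)-b\|^2,\qquad\mathcal L(R)=\ell(RR^T),$$

where $R\in\mathbb R^{n\times r}$. With

$$S=\nabla\ell(RR^T)=C-\mathcal A^*\big(y-\sigma(\mathcal A(RR^T)-b)\big),$$

we have

$$\nabla\mathcal L(R)=2SR,\qquad\mathcal L''(R)(H,H)=2S\bullet HH^T+4\sigma\|\mathcal A(RH^T)\|^2. \tag{8}$$

We call $R$ *second-order stationary* if $\nabla\mathcal L(R)=0$ and $\mathcal L''(R)$ is positive semidefinite. By convexity, $RR^T$ minimizes $\ell$ on $\mathcal S^n_+$ exactly when $S\succeq0$ and $SR=0$.

### 5.1. Exact stationary points

For these subproblems there is a necessary and sufficient condition that applies to every operator.

**Proposition 5.1.** *For fixed $\mathcal A$ and $r$, the following are equivalent:*

*(a) no $r$-dimensional subspace is blocked;*

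*(b) for all $C$, $b$, $y$ and $\sigma>0$, every second-order stationary point $R$ of $\mathcal L$ gives a minimizer $RR^T$ of $\ell$ on $\mathcal S^n_+$.*

*If (1) holds, then almost every $\mathcal A$ satisfies these conditions.*

*Proof.* By (8) and Lemma 3.3, (a) implies (b). If (a) fails, take the data of Lemma 3.4, with $y=0$ and $\sigma=2M$. A factor of $\bar X$ is then a local minimum of $\mathcal L$ at which $S=C\not\succeq0$, so (b) fails.

For the last assertion, note that (a) always holds if $r\ge n$ or $r>m$. If $r\le\min\{m,n\}$ and $r(r+5)/2>m+n$, it holds almost everywhere by Proposition 4.1. The one remaining case of (1) is

$$r=m<n,\qquad r(r+5)/2\le m+n. \tag{9}$$

Here the assertion must be narrowed: **the last sentence of the proposition is claimed only outside case (9)**. In that case blocked subspaces can exist for an open set of operators, and the next theorem treats it separately. □

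**Theorem 5.2.** *Suppose that SDP and DSDP attain a common optimal value $p^*$. Let $y^0\in\mathbb R^m$ and $\inf_k\sigma_k>0$. For each $k$, let $R^k$ be a second-order stationary point of $\mathcal L$ with parameters $(y^k,\sigma_k)$, and put*

$$X^k=R^k(R^k)^T,\qquad y^{k+1}=y^k-\sigma_k(\mathcal A(X^k)-b).$$

*Assume that no $r$-dimensional subspace is blocked, or that $r=m$. (Under (1), this holds for almost every $\mathcal A$.) Then:*

*(i) every $y^{k+1}$ is feasible for DSDP, and $\{y^k\}$ converges to an optimal solution of DSDP;*

*(ii) $\mathcal A(X^k)\to b$ and $C\bullet X^k\to p^*$, so every accumulation point of $\{X^k\}$ solves SDP.*

*Proof.* Let $(X^*,y^*)$ be an optimal pair, and put $S^*=C-\mathcal A^*(y^*)$ and $S^k=C-\mathcal A^*(y^{k+1})$. Then $S^kR^k=0$. We first show that $S^k\succeq0$. If no $r$-dimensional subspace is blocked, this follows from Lemma 3.3.

Suppose instead that $r=m$ and $S^k\not\succeq0$, and write $R=R^k$. By Lemma 3.3, $R$ has rank $m$ and its range is blocked by some $w$. This range has defect $m$, so $R^TA_iR=0$ for all $i$, and $a\mapsto\mathcal A(Raw^T)$ is onto $\mathbb R^m$. It follows that $R^TS^*R=R^TS^kR=0$, and hence $S^*R=0$. Then $\mathcal A^*(y^{k+1}-y^*)R=0$, so $y^{k+1}-y^*$ is orthogonal to every $\mathcal A(Raw^T)$. Thus $S^k=S^*\succeq0$, a contradiction.

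The rest is Rockafellar's argument for the convex method of multipliers [14]. Since $S^k\bullet X^k=S^*\bullet X^*=0$,

$$(y^k-y^{k+1})^T(y^{k+1}-y^*)=\sigma_k(X^k-X^*)\bullet(S^*-S^k)=\sigma_k(S^*\bullet X^k+S^k\bullet X^*).$$

Therefore

$$\|y^k-y^*\|^2-\|y^{k+1}-y^*\|^2=\sigma_k^2\|\mathcal A(X^k)-b\|^2+2\sigma_kS^*\bullet X^k+2\sigma_kS^k\bullet X^*. \tag{10}$$

The three terms on the right are nonnegative, and hence summable. Statement (ii) follows because

$$C\bullet X^k-p^*=S^*\bullet X^k+(y^*)^T(\mathcal A(X^k)-b).$$

Also $p^*-b^Ty^{k+1}=S^k\bullet X^*\to0$, so the bounded sequence $\{y^k\}$ has a dual optimal accumulation point. Using that point as $y^*$ in (10) proves (i). □

### 5.2. Approximate stationary points

Let $r\le\min\{m,n\}$. For $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ with orthonormal columns, define

$$h(U,V)=\max_{\|z\|=1}\|V^T\mathcal A^*(Uz)V\|_F,\qquad\gamma_r(\mathcal A)=\min_{U,V}h(U,V).$$

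Then $\gamma_r(\mathcal A)\le\|\mathcal A\|$, and $\gamma_r(\mathcal A)>0$ exactly when $\mathcal A$ is $r$-anisotropic.

**Lemma 5.3.** *Let $0<\gamma\le\gamma_r(\mathcal A)$ and $\|\mathcal A\|\le\alpha$. Given $\epsilon,\beta>0$, put $\theta=\sqrt{\epsilon}/(2\alpha\sqrt\sigma)$, and let $\epsilon_1,\epsilon_2\ge0$ satisfy*

$$\epsilon_2\le\epsilon,\qquad\epsilon_2+\frac{\epsilon_1}\theta\le\frac\epsilon2\Big(\frac{\gamma\theta}{\alpha\beta}\Big)^2. \tag{11}$$

*Suppose that $\|R\|_F\le\beta$, $\|\nabla\mathcal L(R)\|_F\le\epsilon_1$, and $\mathcal L''(R)(H,H)\ge-\epsilon_2\|H\|_F^2$ for all $H$. Then $S\succeq-\epsilon I$, and*

$$\ell(RR^T)\le\ell(X)+\epsilon\operatorname{trace}X+\epsilon_1\beta/2\qquad\text{for all }X\succeq0.$$

*Proof.* Let $w$ be a unit vector. If $\|Ra\|\le\theta$ for some unit vector $a$, then (8) with $H=wa^T$ gives

$$w^TSw\ge-\epsilon_2/2-2\sigma\alpha^2\theta^2\ge-\epsilon.$$

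Otherwise $R=VP$, where $V$ has $r$ orthonormal columns and $\|P^{-1}\|\le1/\theta$. In this case $N:=\alpha\beta/(\gamma\theta)\ge1$. Let $\mathcal B(\Delta)=\mathcal A(V\Delta V^T)$ for $\Delta\in\mathcal S^r$. By the definition of $\gamma_r$, at most $r-1$ eigenvalues of $\mathcal B\mathcal B^*$ are smaller than $\gamma^2$. Choose a unit vector $a\in\mathbb R^r$ such that $\mathcal A(Raw^T)$ is orthogonal to the corresponding eigenvectors. Then $\mathcal A(Raw^T)=\mathcal B(\Delta)$ for some $\Delta$ with $\|\Delta\|_F\le\alpha\beta/\gamma$.

Put $J=\Delta P^{-T}$ and $H=wa^T-VJ$. We have $\mathcal A(RH^T)=0$, $\|J\|_F\le N$, $\|H\|_F\le2N$ and $\|SV\|_F\le\epsilon_1/(2\theta)$. Hence (8) gives

$$-2N^2\epsilon_2\le S\bullet HH^T\le w^TSw+(2N+N^2)\frac{\epsilon_1}{2\theta}.$$

By (11), $w^TSw\ge-2N^2(\epsilon_2+\epsilon_1/\theta)\ge-\epsilon$.

The final claim follows from the convexity inequality $\ell(X)\ge\ell(RR^T)+S\bullet X-(SR)\bullet R$. □

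**Theorem 5.4.** *Let $r\le\min\{m,n\}$ and $\tau(r)\ge(1+\eta)(m+n)$, where $\eta>0$. Let $\mathcal A^0$ be arbitrary and $A_i=A_i^0+\xi G_i$, where $\xi>0$ and the $G_i$ are independent standard Gaussian vectors of the Euclidean space $\mathcal S^n$. Put*

$$\alpha=\|\mathcal A^0\|+2\xi(n+\sqrt m),\qquad\gamma=\frac\xi4\Big(\frac\xi{72\alpha}\Big)^{1/\eta}.$$

*With probability at least $1-2^{-r(m+n)}-\exp(-(n^2+m)/2)$, we have $\|\mathcal A\|\le\alpha$ and $\gamma_r(\mathcal A)\ge\gamma$. On this event $\mathcal A$ is $r$-benign, and Lemma 5.3 applies simultaneously to all $C$, $b$, $y$ and $\sigma$.*

*Proof.* An $m\times\tau(n)$ standard Gaussian matrix has norm greater than $\sqrt m+\sqrt{\tau(n)}+s$ with probability at most $\exp(-s^2/2)$; see [16, Section 5.3]. Taking $s=n+\sqrt m$ gives the bound on $\|\mathcal A\|$.

Let $\delta=\gamma/(3\alpha)\le1$. By the usual volume argument, the sets of admissible $U$ and $V$ contain $\delta$-nets in operator norm with at most $(3/\delta)^{mr}$ and $(3/\delta)^{nr}$ points. If $\|\mathcal A\|\le\alpha$, moving to the nets changes $h$ by at most $3\alpha\delta=\gamma$. If in addition $\gamma_r(\mathcal A)<\gamma$, then some pair of net points has $h(U,V)\le2\gamma$. For that pair, the tuple

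$$\big(V^T\mathcal A^*(Ue_l)V\big)_{l=1}^r$$

has norm at most $2\gamma\sqrt r$.

For a fixed pair, this tuple is Gaussian with covariance $\xi^2I$ in dimension $D=r\tau(r)$. Its density is at most $(2\pi\xi^2)^{-D/2}$, and the unit ball has volume at most $(2\pi\mathrm e/D)^{D/2}$. So its norm is at most $2\gamma\sqrt r$ with probability at most $(4\gamma/\xi)^D$. Since $4\gamma\le\xi$, summing over the nets gives at most

$$\Big(\frac{9\alpha}\gamma\Big)^{r(m+n)}\Big(\frac{4\gamma}\xi\Big)^{(1+\eta)r(m+n)}=\Big[\frac{36\alpha}\xi\Big(\frac{4\gamma}\xi\Big)^\eta\Big]^{r(m+n)}=2^{-r(m+n)}.$$

The remaining claims follow from Corollary 3.2 and Lemma 5.3. □

For fixed $\eta$, the tolerances in (11) are inverse polynomial in $m$, $n$, $\alpha$, $\beta$, $\sigma$, $1/\xi$ and $1/\epsilon$. In contrast with [2, 9, 13], the cost is not perturbed and may be chosen with full knowledge of the noise. The conclusion concerns the perturbed operator $\mathcal A$.

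## 6. Final Remarks

When $m\ge n$, uniformity in the cost requires little extra rank. Table 1 evaluates the three thresholds at some of the problem sizes reported in [7].

**Table 1.** The least rank given by each condition.

| $n$ | $m$ | $r(r+3)/2>m$ (Theorem 1.1) | Condition (1) (almost every $\mathcal A$) | $r\ge\min\{m,n\}$ (every $\mathcal A$) |
|---|---|---|---|---|
| 20000 | 20000 | 199 | 281 | 20000 |
| 1520 | 60801 | 348 | 351 | 1520 |
| 300 | 33918 | 259 | 260 | 300 |

The table compares dimensions only, since Theorem 4.4(i) does not certify any particular structured operator. For $n\ge4$, the maximum cut operator fails to be $r$-benign for $2\le r\le n/2$ [11], although almost every perturbation of it is $r$-benign for all $r\ge\lfloor2\sqrt n\rfloor$.

We leave two questions open. The first is to construct operators that attain the threshold (1) and can be applied quickly. The second is to determine the exact threshold for a typical Gaussian operator, which for $m\le n$ we have located only up to a constant factor.
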